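# Minimax smoothing of one-dimensional signals by marginal likelihood selection of a Markov random field prior

Claude

*Autonomous unpublished manuscript*

A signal on a one-dimensional lattice is observed in Gaussian noise of known variance. Its differences of a fixed order $k$ receive independent priors with a common symmetric law, which is chosen by maximizing the exact marginal likelihood. We prove an oracle inequality for the resulting posterior that holds for every signal and every family of such laws, with a remainder given by an entropy of the family. It requires no convexity or tail condition. We apply it to the Cauchy laws, to the power potentials with both scale and exponent estimated, and to all normal scale mixtures. Each family attains the minimax rate, with no logarithmic loss, simultaneously over total variation balls of order $k$ and over Besov balls of smoothness $1/p<\beta<k$, $p\ge1$. The first two also do so for bounded piecewise polynomials with at least three pieces. For first differences, no unimodal law improves the oracle term of the Cauchy family beyond constants, and every fixed exponent $\eta\le1$, including that of the Laplace prior, makes the posterior lose a power of the sample size at a single step.

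Key Words: Empirical Bayes; Heavy tails; Markov random field; Oracle inequality; Posterior contraction; Spatial adaptation.

## 1 Introduction

A Markov random field (MRF) smoother needs a potential and a smoothing parameter, and a common practice is to let the marginal likelihood choose them. This article asks whether that practice gives optimal smoothing of signals with jumps and varying regularity. The setting has two parts.

1. The data are $s=\theta+z$, where $\theta\in\mathbb R^N$ is fixed and $z\sim \mathrm N(0,I_N)$.

2. An order $1\le k<N$ is fixed, and $B$ is the matrix of $k$th differences. Under the prior, the entries of $u=Bx$ are independent with a symmetric law $G$. The component of $x$ in the kernel of $B$ has a flat prior. A potential $\phi$ corresponds to $G(du)\propto e^{-\lambda\phi(u)}du$.

Throughout, *polynomial* means polynomial of degree less than $k$. We write $|x|$ for the Euclidean norm and $\|x\|$ for the Euclidean distance from $x$ to the polynomials. Let $\pi_G$ be the law of $x$ when $x_1=\dots=x_k=0$. Up to a constant factor, the density of $Bs$ is

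$$f_G(s)=\int e^{-\|s-x\|^2/2}\,\pi_G(dx).$$

Given a family $\mathcal G$, the empirical Bayes choice is any measurable $\hat G\in\mathcal G$ with $f_{\hat G}(s)\ge\frac12\sup_{G\in\mathcal G}f_G(s)$. We study its posterior $\Pi_{\hat G}(\cdot\mid s)$ through

$$\mathcal R(\theta)=\mathrm E\int|x-\theta|^2\,\Pi_{\hat G}(dx\mid s).$$

This is the risk of the posterior mean plus the expected posterior spread.

Sardy and Tseng (2004) used an approximate marginal likelihood to tune the posterior mode of the Laplace MRF. The rule did well on three test signals and poorly on the piecewise constant one; Sardy and Monajemi (2016) report the same weakness. Sardy and Tseng suggested a potential $|u|^\eta$ with $\eta<1$, and a prior with two hyperparameters in the manner of empirical Bayes wavelet thresholding. We show that, for the posterior and the exact marginal likelihood, estimating both $\lambda$ and $\eta$ gives minimax rates. We also show that estimating $\lambda$ alone does not.

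The closest result is that of Johnstone and Silverman (2005), who obtain adaptive minimax rates for empirical Bayes wavelet thresholding. Their analysis uses the independence of the observed coefficients, which an MRF lacks. Marginal likelihood tuning of Gaussian process priors, including Brownian motion, is treated by Sniekers and van der Vaart (2015). Rousseau and Szabó (2017) relate the empirical Bayes rate to the best prior mass in a family, under testing and sieve conditions that must be checked for each family. We follow this scheme, which builds on Ghosal, Ghosh and van der Vaart (2000). The new step is a test that works against all difference priors at once and loses no logarithm.

Heavy-tailed difference priors have long been used (Kitagawa, 1987; Faulkner and Minin, 2018; Markkanen et al., 2019). The contraction rates that we know for them concern piecewise constant signals and prescribed hyperparameters (Song and Cheng, 2020; Banerjee, 2022). For priors with independent series coefficients, the effect of the tails is studied by Agapiou, Dashti and Helin (2021) and Agapiou, Castillo and Egels (2026).

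Section 2 gives the oracle inequality for an arbitrary family. Section 3 applies it to three families and derives the minimax rates. Section 4 gives two lower bounds for first differences, and Section 5 concludes. Proofs are in the appendices. Constants $c,C>0$ may change from line to line and depend only on $k$ unless stated otherwise.

## 2 Empirical Bayes over an arbitrary family

The oracle term is the negative log marginal likelihood of the *noiseless* signal,

$$D_G(\theta)=-\log f_G(\theta)\ \ge 0 .$$

To measure the size of a family, fix $U\ge1$. Obtain $G^\circ$ from $G$ by moving the mass of $\{|u|<N^{-k-1}\}$ to zero and deleting the mass of $\{|u|>U\}$. Let $\mathcal H(\mathcal G,U)$ be the logarithm of the least number of symmetric probability laws $G_i$ such that every $G\in\mathcal G$ satisfies $G^\circ\le(1+1/N)G_i$ for some $i$.

**Theorem 1 (oracle inequality):** Let $\mathcal G$ be any family of symmetric laws and let $\theta\in\mathbb R^N$. Put $U=\|B\theta\|_\infty+C\sqrt N$ and

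$$r=\inf_{G\in\mathcal G}D_G(\theta)+\mathcal H(\mathcal G,U)+1 .$$

Then $\mathrm E\,\Pi_{\hat G}(|x-\theta|^2\ge R\mid s)\le Ce^{-cR}$ for all $R\ge Cr$. In particular, $\mathcal R(\theta)\le Cr$.

The proof is in Appendix B.

Note: The statement fails for independent coordinates, the case $k=0$. Take $\theta=0$ and the family $\mathrm N(0,\tau^2)$, so that $r=O(\log N)$. The estimate $\hat\tau^2=(|s|^2/N-1)_+$ is of order $N^{-1/2}$ with probability bounded away from zero, and $\mathcal R(0)$ is of order $\sqrt N$. That prior produces paths that look like faint white noise, and the data cannot rule them out.

A difference prior is exponentially unlikely to produce such paths, whatever $G$ is. To state this, let $h=h(x)$ be the projection of $x-\theta$ orthogonal to the polynomials, and put

$$L(x)=e^{\langle z,h\rangle-|h|^2/2},\qquad Z_G=\int L\,d\pi_G=e^{\|z\|^2/2}f_G(s).$$

**Proposition 1 (one test for all potentials):** For every $\theta$ and $R>0$ there is an event $\Omega$, not depending on $G$, such that $\mathrm P(\Omega^c)\le Ce^{-cR}$ and, for every symmetric law $G$,

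$$\mathrm E\Big[1_\Omega\int_{R/2\le|h|^2\le4R}L\,d\pi_G\Big]\le Ce^{-cR}.$$

The proof, also in Appendix B, rests on a dichotomy. If $G$ is rough at the resolution determined by $R$, its paths rarely stay near any given signal. Otherwise its paths are nearly piecewise polynomial, and their breakpoints are too well spread to fit the noise.

## 3 Three families that adapt

For an integer bandwidth $1\le b\le N$, put $\delta_b=b^{1/2-k}$, and define

$$\rho(\theta)=\min_{x,\,b}\Big\{|x-\theta|^2+\frac Nb+\sum_j\log\Big(1+\frac{|(Bx)_j|}{\delta_b}\Big)\Big\}. \tag{1}$$

Small differences are charged linearly, as by total variation, and large ones logarithmically. We have $\rho\ge1$, and replacing $|x-\theta|$ by $\|x-\theta\|$ does not change $\rho$.

**Theorem 2:**

(i) If $\mathcal G$ consists of the centered Cauchy laws of all scales, then $\mathcal R(\theta)\le C\{\rho(\theta)+\log N\}$ for every $\theta$.

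(ii) If $\mathcal G$ consists of the densities proportional to $e^{-\lambda|u|^\eta}$, with $\lambda>0$ and $0<\eta\le2$, then the same bound holds whenever $\|B\theta\|_\infty\le M$, with $C$ depending on $k$ and $M$.

(iii) If $\mathcal G$ consists of all scale mixtures of centered normal laws, then $\mathcal R(\theta)\le C\{\rho(\theta)+\log^3(N+\|B\theta\|_\infty)\}$ for every $\theta$.

The proof is in Appendix C. Part (iii) estimates the potential nonparametrically, within a class that contains the Gaussian, Laplace, Student and horseshoe laws and their mixtures with an atom at zero.

**Corollary 1 (minimax rates):** For each family in Theorem 2, the following bounds hold with constants depending only on $k,M,\beta,p$.

(a) If $\|B\theta\|_1\le MN^{1-k}$, then $\mathcal R(\theta)/N\le CN^{-2k/(2k+1)}$.

(b) Let $\theta_n=f((n-1)/N)$, where $f$ is continuous and has norm at most $M$ in the Besov space $B^\beta_{p,\infty}[0,1]$, with $1\le p\le\infty$ and $1/p<\beta<k$. Then $\mathcal R(\theta)/N\le CN^{-2\beta/(2\beta+1)}$.

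(c) If $\theta$ is bounded by $M$ and is piecewise polynomial with $K\le N$ pieces, then $\mathcal R(\theta)\le CK\log(eN/K)$. For family (iii), add $C\log^3N$.

The rates in (a) and (b) are minimax (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998). So is the order $K\log(eN/K)$ for $K\ge3$, since the class contains a sparse normal means problem made of disjoint bumps of width about $\log(eN/K)$. The procedure uses none of $M,\beta,p,K$.

> Example: Let $k=1$ and let $\theta$ be the unit step, $\theta_n=1\{n>N/2\}$. Taking $x=\theta$ and $b=N$ in (1) gives $\rho(\theta)\le1+\log(1+\sqrt N)$. Hence $\mathcal R(\theta)=O(\log N)$ for the Cauchy family and for the two-parameter power family.

## 4 What other potentials can do

In this section $k=1$. Call a symmetric law *unimodal* if, apart from a possible atom at zero, it has a density that is nonincreasing in $|u|$. This covers every potential that increases with $|u|$, convex or not.

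**Theorem 3:** Let $k=1$. For every $\theta$ and every symmetric unimodal $G$,

$$D_G(\theta)\ge c\rho(\theta)-C\qquad\text{and}\qquad \mathrm P\big(Z_G>e^{-c\rho(\theta)}\big)\le Ce^{-c\rho(\theta)}.$$

The proof is in Appendix D. Appendix C shows that some Cauchy law has $D_G(\theta)\le C\rho(\theta)$. So, signal by signal, (1) is up to constants the best oracle term available from any unimodal potential. This is a statement about marginal likelihoods; it is not a lower bound on the risk.

A fixed power is not enough, even when it makes the potential nonconvex.

**Theorem 4:** Let $k=1$ and let $\theta$ be the unit step. Fix $0<\eta\le1$, and let $\mathcal G$ consist of the densities proportional to $e^{-\lambda|u|^\eta}$, $\lambda>0$. There are $c,C$ depending on $\eta$ such that, as $N\to\infty$,

$$\mathrm E\,\Pi_{\hat G}\big(cN^{\eta/(1+\eta)}\le|x-\theta|^2\le CN^{\eta/(1+\eta)}\mid s\big)\to1 .$$

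The proof is in Appendix D.

> Example (cont.): With the Laplace prior, $\mathcal R(\theta)$ is of order $\sqrt N$. With $\eta=1/2$ it is of order $N^{1/3}$. Letting the data choose $\eta$ reduces it to $O(\log N)$.

## 5 Conclusions

In one dimension, maximizing the marginal likelihood over a suitable family of MRF priors gives a spatially adaptive posterior with minimax rates. Estimating the exponent of a power potential achieves this, and so does estimating only the scale of a Cauchy potential.

The results assume Gaussian noise of known variance and the exact marginal likelihood. They concern the posterior and its mean, not its mode. They bound the size of credible balls but do not establish their coverage. Poisson data and the four-neighbor MRF for images are not treated.

## A Three lemmas

For a symmetric law $G$, put $q(t)=\int\min(u^2/t^2,1)\,G(du)$. This is the classical measure of the growth of a random walk (Pruitt, 1981). It satisfies $q(at)\ge q(t)/a^2$ for $a\ge1$.

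We use the inequality of Esseen (1968). If the $X_j$ are independent and the $X_j'$ are independent copies, then for $t>0$, with an absolute constant,

$$\sup_a\mathrm P\Big(a\le\sum_jX_j\le a+t\Big)\le C\Big\{\sum_j\mathrm E\min\big((X_j-X_j')^2/t^2,1\big)\Big\}^{-1/2}.$$

For symmetric $X_j$ we may replace $X_j-X_j'$ by $X_j$, because $|X_j-X_j'|\ge|X_j|$ with conditional probability at least $1/2$.

**Lemma 1 (rough laws):** There is $C_1\ge1$ such that, for all $\theta$, all $t>0$ and all integers $\ell\ge C_1/q(t)$,

$$\pi_G\big(|h|^2\le Nt^2\ell^{2k-2}\big)\le2e^{-cN/\ell}.$$

*Proof.* We may assume $N\ge2k\ell$, since otherwise the bound exceeds one for small $c$. Put $t'=t\ell^{k-1}$.

The $k$th difference of $x$ at lag $\ell$, starting at $i$, equals $\sum_ja_ju_{i+j}$, where $(a_j)$ is the $k$-fold convolution of the indicator of $\{0,\dots,\ell-1\}$. These weights sum to $\ell^k$, are at most $\ell^{k-1}$, and vanish unless $0\le j<k\ell$. So at least $\ell/2$ of them are at least $\ell^{k-1}/(2k)$. By Esseen's inequality, the corresponding difference $Y_i$ of $h$ satisfies

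$$\pi_G(|Y_i|\le2^{k+2}t')\le C\{\ell q(t)\}^{-1/2}\le1/(4e)$$

when $C_1$ is large.

Let $n=\lfloor N/(k\ell)\rfloor-1\ge N/(3k\ell)$. Split $\{1,\dots,nk\ell\}$ into residue classes modulo $k\ell$. Each class contains $n$ independent $Y_i$. Call a class *small* if at least half of its members satisfy $|Y_i|\le2^{k+2}t'$. This has probability at most $2^n(4e)^{-n/2}=e^{-n/2}$.

If $|h|^2\le Nt'^2$, then $\sum Y_i^2\le4^k|h|^2\le3\cdot4^knk\ell\,t'^2$. A class that is not small contributes more than $8\cdot4^knt'^2$, so at least half of the classes are small. By Markov's inequality, this has probability at most $2e^{-n/2}$. $\square$

Now fix a partition $\mathcal P_0$ of $\{1,\dots,N\}$ into at most $K$ intervals of length at most $b$. For a refinement $\mathcal P$ into intervals, let $V(\mathcal P)$ be the space of vectors that are polynomial on each piece. Put

$$\mathrm{pen}(\mathcal P)=\sum_{I\in\mathcal P}\log(e|I_0|/|I|),$$

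where $I_0\in\mathcal P_0$ contains $I$. This is at least the number of pieces. Penalties of this form come from multiscale testing (Dümbgen and Spokoiny, 2001; Verzelen et al., 2023).

**Lemma 2 (quiet laws):** Each $x$ has a refinement $\mathcal P(x)$ and an approximation $\tilde x\in V(\mathcal P(x))$, neither depending on $G$, with $\|\tilde x-x\|_\infty\le2b^{-1/2}$. If $q(\delta_b)\le1/(8b)$, then

$$\int e^{\mathrm{pen}(\mathcal P(x))/4}\,\pi_G(dx)\le e^K.$$

*Proof.* Write $\delta=\delta_b$. The $(k-1)$th differences $w_j$ of $x$ form a random walk with steps $u_j$. Extend it to length $N$ by repeating its last value.

Scan each $I_0$ from the left, and start a new piece whenever $w$ is more than $\delta$ from its value at the start of the current piece. This gives completed pieces of lengths $\tau_1,\dots,\tau_n$, followed by a last piece. Let $\tau^*$ be the number of steps, going backward from the right end of $I_0$, until $w$ is more than $\delta$ from its final value. Set $\tau^*=\infty$ if this does not happen within $I_0$. If $n\ge1$ and the last piece is shorter than $\tau^*$, merge it with its predecessor.

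On every resulting piece, $w$ is within $2\delta$ of a constant. Summing $k-1$ times shows that $x$ is within $2\delta b^{k-1}=2b^{-1/2}$ of a polynomial there. The contribution of $I_0$ to the penalty is at most

$$1+\sum_{i\le n}\log(eb/\tau_i)+\log_+(b/\tau^*).$$

Truncate the steps at $\delta$ and apply Kolmogorov's inequality. The probability of moving more than $\delta$ within $g$ steps is then at most $gq(\delta)\le g/(8b)$. So each exit time $\tau$ satisfies, conditionally on the preceding pieces,

$$\mathrm E[(b/\tau)^{1/2};\tau\le b]\le\tfrac18\int_0^1y^{-1/2}dy=\tfrac14 .$$

The same bound holds unconditionally for $\tau^*$. Therefore

$$\mathrm E\prod_{i\le n}(eb/\tau_i)^{1/2}\le\sum_{j\ge0}(\sqrt e/4)^j\le2,\qquad \mathrm E\max(1,b/\tau^*)^{1/2}\le5/4 .$$

By Cauchy–Schwarz, $I_0$ contributes a factor at most $e^{1/4}(5/2)^{1/2}<e$. Different intervals $I_0$ involve disjoint sets of steps. $\square$

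**Lemma 3 (noise):** There is a function $\Xi\ge0$ of $z$ with $\mathrm Ee^{\Xi/4}\le e^K$ such that, for every refinement $\mathcal P$ and every $v\in V(\mathcal P)$,

$$\langle z,v\rangle\le C|v|\{\mathrm{pen}(\mathcal P)+\Xi\}^{1/2}.$$

*Proof.* Let $\chi_I$ be the squared norm of the projection of $z$ onto the polynomials on $I$. In each $I_0$, consider the dyadic subintervals $J$, aligned at its left end. Put $t_J=2k+8\log(e|I_0|/|J|)$. Let $\Xi$ be the maximum of $\sum_J(\chi_J-t_J)$ over all disjoint families of such intervals, including the empty family.

We have $\mathrm Ee^{(\chi_J-t_J)/4}\le\{|J|/(e|I_0|)\}^2$, and these bounds sum to less than one within each $I_0$. Variables on disjoint intervals are independent. Bounding the maximum by a sum over families gives $\mathrm Ee^{\Xi/4}\le e^K$.

An interval $I\subset I_0$ is a disjoint union of dyadic intervals $J$, at most two of each length. Put $a_J=(|J|/|I|)^{1/2}$, so that $\sum a_J\{1+\log(1/a_J)\}\le C$. A polynomial of unit norm on $I$ is bounded there by $C|I|^{-1/2}$, so its restriction to $J$ has norm at most $Ca_J$. Hence

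$$\chi_I\le C\Big(\sum_Ja_J\chi_J^{1/2}\Big)^2\le C\sum_Ja_J\chi_J\le C\log(e|I_0|/|I|)+C\sum_J(\chi_J-t_J)_+ .$$

Sum over $I\in\mathcal P$, noting that the intervals $J$ that occur are disjoint. $\square$

## B Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Let $A\ge512$ be a large constant, fixed below. For $R<A$ the claim is trivial, since $\mathrm EL(x)=1$.

For $R>AN$, take $\Omega=\{|z|^2\le R/32\}$. Then $\mathrm P(\Omega^c)\le2^{N/2}e^{-R/128}\le e^{-R/256}$. On $\Omega$,

$$L(x)\le e^{-|h|^2/4}\quad\text{whenever }|h|^2\ge R/2. \tag{2}$$

Now let $A\le R\le AN$. Put $b=\lfloor AN/R\rfloor$, $m=N/b$ and $K=\lceil m\rceil$, so that $R/A\le m\le K\le4R/A$.

Suppose first that $q(\delta_b)>1/(8b)$. Apply Lemma 1 with $t=2\sqrt A\,\delta_b$ and $\ell=\lceil32C_1Ab\rceil$. Since $Nt^2\ell^{2k-2}\ge4Am\ge4R$, we get $\pi_G(|h|^2\le4R)\le2e^{-cR}$. This gives the required bound for any $\Omega$.

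It remains to treat laws with $q(\delta_b)\le1/(8b)$. Start from a grid of $K$ intervals of length at most $b$. There are two cases, which depend only on $\theta$ and $R$.

*Case 1: no piecewise polynomial with at most $8K$ pieces lies within $4\sqrt R$ of $\theta$.* Apply Lemma 2 to the grid. If $|h|^2\le4R$, then $\|\tilde x-\theta\|\le2\sqrt R+2\sqrt m\le4\sqrt R$, so $\mathrm{pen}(\mathcal P(x))>8K$. This has prior probability at most $e^{-K}$. Take $\Omega$ to be the whole space.

*Case 2: there is such a piecewise polynomial $x^0$.* Add its breakpoints to the grid to obtain $\mathcal P_0$, which has at most $9K$ intervals. With $\Xi$ from Lemma 3, put

$$\Omega=\{\Xi\le40K,\ \langle z,x^0-\theta\rangle\le R/16\}.$$

Then $\mathrm P(\Omega^c)\le e^{-K}+e^{-cR}$. By Lemma 2, paths with $\mathrm{pen}(\mathcal P(x))>40K$ have prior probability at most $e^{-K}$, and we may discard them.

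Fix any other path with $R/2\le|h|^2\le4R$, and put $\tilde h=h+\tilde x-x$. Then $|\tilde h-h|\le2\sqrt m$ and $|\tilde h|\le4\sqrt R$. The vector $\tilde h-(x^0-\theta)$ lies in $V(\mathcal P(x))$ and has norm at most $8\sqrt R$. By Lemma 3, on $\Omega$,

$$\langle z,\tilde h\rangle\le C\sqrt{RK}+R/16\le R/8,$$

where we now fix $A$ large enough. On the other hand, $\langle h,\tilde h\rangle\ge R/2-4\sqrt{Rm}\ge R/4$. A Gaussian change of measure gives

$$\mathrm E[1_\Omega L(x)]=\mathrm P(z+h\in\Omega)\le\mathrm P(\langle z,\tilde h\rangle\le-R/8)\le e^{-cR}.$$

Integrate over $x$. $\square$

**Proof of Theorem 1.** Write $\mathcal H=\mathcal H(\mathcal G,U)$. We first show that, for $R\ge12$ and outside an event of probability at most $Ce^{\mathcal H-cR}$,

$$\sup_{G\in\mathcal G}\int_{|h|^2\ge R}L\,d\pi_G\le Ce^{-cR}. \tag{3}$$

By summing over dyadic values of $R$, it suffices to treat the shell $R\le|h|^2\le2R$. For $R>AN$ use (2).

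For $R\le AN$, every path in the shell has $\|Bx\|_\infty\le U$. Obtain $x^\circ$ by setting to zero the entries of $Bx$ that are smaller than $N^{-k-1}$ in absolute value. Then $|x-x^\circ|\le N^{-1/2}$, so $R/2\le|h(x^\circ)|^2\le4R$. Moreover $L(x)\le CL(x^\circ)$ on the event $|z|^2\le4N$, whose complement has probability at most $e^{-N/2}\le e^{-cR}$.

Restricted to $\|Bx\|_\infty\le U$, the law of $x^\circ$ is at most $e\,\pi_{G_i}$ for some $i$. The supremum over the shell is therefore at most

$$C\sum_i\int_{R/2\le|h|^2\le4R}L\,d\pi_{G_i}.$$

Proposition 1 and Markov's inequality give (3).

Next we bound $Z_G$ from below. Let $\nu$ be the probability law proportional to $e^{-|h|^2/2}\pi_G$. Its Kullback–Leibler divergence from $\pi_G$ is nonnegative, so $\int|h|^2d\nu\le2D_G(\theta)$. By Jensen's inequality, $\log Z_G\ge-D_G(\theta)+\langle z,\int h\,d\nu\rangle$. Hence

$$\mathrm P(Z_G<e^{-2t})\le e^{-t/4}\qquad\text{for }t\ge D_G(\theta). \tag{4}$$

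Choose $G\in\mathcal G$ with $D_G(\theta)\le r$, and recall that $Z_{\hat G}\ge Z_G/2$. For $R\ge Cr$, combine (3) with (4) at $t=cR/4$, where $c$ is the constant in (3). This gives $\mathrm E\,\Pi_{\hat G}(|h|^2\ge R\mid s)\le Ce^{-c'R}$.

Finally, under the joint law of the data and a posterior draw, the polynomial component of $x-\theta$ is $\mathrm N(0,2I_k)$. Adding this component proves the tail bound, and integration gives the bound on $\mathcal R$. $\square$

## C Proofs of Theorem 2 and Corollary 1

**Lemma 4 (tracking a signal):** There is $C_2=C_2(k)\ge2$ with the following property. Given $x^0$ and $b$, put

$$v=Bx^0/\delta_b,\qquad T=N/b+\sum_j\log(1+|v_j|),\qquad U_0=\|v\|_\infty+C_2\sqrt b .$$

Suppose that under $G$ the variable $u/\delta_b$ has a symmetric density $g$ such that, for some $\kappa\ge2$,

$$\int\min(u^2,1)g(u)\,du\le\frac\kappa b,\qquad g(u)\ge\frac{(1+|u|)^{-\kappa}}{\kappa b}\quad(|u|\le U_0). \tag{5}$$

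Then $\pi_G(\|x-x^0\|^2\le CT)\ge e^{-CT}$, where $C$ depends on $k$ and $\kappa$.

*Proof.* In this proof $u=Bx/\delta_b$ and $S_j=\sum_{i\le j}(u_i-v_i)$.

*Step 1: the partial sums.* Let

$$\Phi(t)=(1+t^2)^{-(\kappa+3)/2},\qquad F(t)=(1-t^2/b)_+\Phi(t).$$

Take $|t|\le\|v\|_\infty+\sqrt b$ and put $w=1+|t|$. We have $|\Phi''(t+u)|+\Phi(t+u)\le C\Phi(t)$ for $|u|\le1$. A Taylor expansion, symmetry and the first condition in (5) give

$$\int_{|u|\le1}F(t+u)g(u)\,du\ge(1-Cw^2/b)\,\Phi(t).$$

The second condition gives

$$\int_{|t+u|\le1/2}F(t+u)g(u)\,du\ge(cw^3/b)\,\Phi(t).$$

The two ranges are disjoint when $w\ge3$, and $Cw^2-cw^3$ is bounded above. Hence

$$\int F(t+u)g(u)\,du\ge\max(1-C/b,\ c/b)\,\Phi(t)\ge e^{-C'/b}\Phi(t). \tag{6}$$

Also $\Phi(t-v_j)\ge(1+|v_j|)^{-\kappa-3}\Phi(t)$. So the variables $W_j=\Phi(S_j)\prod_{i\le j}(1-S_i^2/b)_+$, with $W_0=1$, satisfy

$$\mathrm E(W_j\mid u_1,\dots,u_{j-1})\ge e^{-C'/b}(1+|v_j|)^{-\kappa-3}\,W_{j-1}.$$

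Thus $\mathrm EW_{N-k}\ge e^{-C_3T}$. Since $W_{N-k}\le\exp(-\sum S_j^2/b)$ and $T\ge1$, the event

$$\mathcal A=\Big\{\max_j|S_j|\le\sqrt b,\ \sum_jS_j^2\le(C_3+1)bT\Big\}$$

has probability at least $e^{-C_3T}/2$. For $k=1$ this proves the lemma.

*Step 2: corrections for $k\ge2$.* Divide the indices into blocks of length $2kb$, with a shorter remainder. In each full block take $k$ windows of length $b$, separated by gaps of length $b$. Let $n\le N/b$ be the total number of windows, and let $J$ be a choice of one index in each.

Fix $u\in\mathcal A$. Put $\sigma^2=b^{-1}\sum S_j^2$ for each block, the sum being over that block. For a correction $d$ supported on $J$, define $y_t\in\mathbb R^k$ by $y_t=0$ for $t\le0$ and

$$y^0_t=y^0_{t-1}+d_t,\qquad y^1_t=y^1_{t-1}+\frac{y^0_t+S_t}b,\qquad y^i_t=y^i_{t-1}+\frac{y^{i-1}_t}b\quad(2\le i<k).$$

The $k$th difference of $b^{k-1}y^{k-1}$ is $u+d-v$. So the path $x$ with scaled differences $u+d$ satisfies

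$$\|x-x^0\|^2\le b^{-1}\sum_t|y_t|^2. \tag{7}$$

A unit correction at $j\le t$ adds $b^{-i}\binom{t-j+i}{i}$ to $y_t^i$. This is a polynomial of degree $i$ in $(t-j)/b$, with leading coefficient $1/i!$. The map from the $k$ corrections in a block to the state at its end therefore has bounded entries. Its determinant is a constant times a Vandermonde determinant with nodes at least one apart, so its inverse is bounded too.

Suppose that $|y|\le C$ at the start of a block. Then there are corrections of size at most $C(1+\sigma)$ that make $y=0$ at its end. Any corrections within one of these values again give $|y|\le C$ at the end, and $|y_t|\le C(1+\sigma)$ throughout the block. These constants depend only on $k$. The last bound also holds on the remainder, with no correction. Since $\sum(1+\sigma^2)\le CT$ over blocks, (7) shows that such corrections put the path in $\mathcal B=\{\|x-x^0\|^2\le CT\}$. On $\mathcal A$ we have $\sigma\le C\sqrt b$, so the corrected entries lie in $[-U_0,U_0]$ when $C_2$ is large.

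*Step 3: the probability of correcting.* Let $g_2$ be the density proportional to $(1+|u|)^{-\kappa}$ on $[-U_0,U_0]$. By (5), $g\ge pg_2$ for some $p\in[c/b,1/b]$. Let $P_J$ be the law obtained by drawing $u$ from $g$ and then redrawing its entries in $J$ from $g_2$.

Given $u\in\mathcal A$, proceed block by block. The redraws succeed with probability at least

$$\prod_{j\in J}c\,(1+|u_j|)^{-\kappa}(1+\sigma)^{-\kappa},$$

where $\sigma$ refers to the block of $j$. For uniformly random $J$, the mean of $\sum_{j\in J}\log(1+|u_j|)$ is at most

$$b^{-1}\sum_j\{\log(1+|v_j|)+|S_j|+|S_{j-1}|\}\le CT.$$

By Jensen's inequality and Step 1, the average of $P_J(\mathcal B)$ over $J$ is at least $e^{-CT}$.

Now generate the prior by marking each index independently with probability $p$, drawing marked entries from $g_2$ and the others from the remaining part of $g$. Let $Y$ count the choices $J$ whose indices are all marked. It is a product of $n$ independent binomial variables with mean at most one, so $\mathrm EY^2\le2^n$. Therefore

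$$\{2^n\pi_G(\mathcal B)\}^{1/2}\ge\mathrm E[Y1_{\mathcal B}]=p^n\sum_JP_J(\mathcal B)\ge(pb)^ne^{-CT}.$$

Since $n\le T$, the lemma follows. $\square$

**Lemma 5 (entropy):** Put $\Gamma=\log(NU)$. Then $\mathcal H(\mathcal G,U)\le C\Gamma$ for families (i) and (ii), and $\mathcal H(\mathcal G,U)\le C\Gamma^3$ for family (iii).

*Proof.* Let $\psi$ be the density of $y=\log|u|$ on $\{u\ne0\}$. Only the interval $[-(k+1)\log N,\log U]$ matters. Put $\epsilon=1/\{4(k+1)N\Gamma\}$, and take an $\epsilon$-net $\{\psi_i\}$ in the supremum norm on this interval.

Replace $\psi$ by $\psi_i+\epsilon$, and round the atom of $G^\circ$ up to a multiple of $1/(2N)$. This gives a symmetric measure that dominates $G^\circ$ and has mass at most $1+1/N$. Divide it by $1+1/N$ and put any missing mass at zero. So $\mathcal H$ is at most $\log(2N+1)$ plus the logarithm of the size of the net.

For (i), the functions $\psi$ are translates of $\pi^{-1}\operatorname{sech}y$. This function is Lipschitz and decays exponentially, so a net of size $e^{C\Gamma}$ exists.

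For (iii), $\psi$ is a mixture of translates of $\sqrt{2/\pi}\exp(y-e^{2y}/2)$. It is therefore analytic and uniformly bounded on $|\operatorname{Im}y|\le1/2$. Expand it at $O(\Gamma)$ points spaced $1/2$ apart. At each point keep $O(\Gamma)$ Taylor coefficients, rounded to accuracy $e^{-C\Gamma}$. This gives a net of size $e^{C\Gamma^3}$.

The laws in (ii) are normal scale mixtures, because $e^{-t^{\eta/2}}$ is completely monotone. So $\psi$ and $\psi'$ are uniformly bounded. Write

$$\log\psi(y)=a+y-\lambda\eta\int_0^ye^{\eta t}dt .$$

If $\psi\le\epsilon$ on the interval, approximate it by zero. Otherwise, at a point where $\psi>\epsilon$, the bound on $\psi'/\psi$ gives $\lambda\eta\le e^{C\Gamma}$, and then $|a|\le e^{C\Gamma}$. On this range, $\log\psi$ is $e^{C\Gamma}$-Lipschitz in the three parameters $(a,\lambda\eta,\eta)$. A grid of size $e^{C\Gamma}$ suffices. $\square$

**Proof of Theorem 2.** Let $(x^0,b)$ attain the minimum in (1). If $G$ satisfies (5), then Lemma 4 and the triangle inequality give $D_G(\theta)\le C\rho(\theta)$.

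The Cauchy density $g$ with scale $1/b$ satisfies

$$(\pi b)^{-1}(1+|u|)^{-2}\le g(u)\le(\pi b)^{-1}u^{-2}.$$

So (5) holds with $\kappa=4$. This law belongs to families (i) and (iii). Also $\|B\theta\|_\infty\le\|Bx^0\|_\infty+2^k|x^0-\theta|$ and $\delta_b\le1$, whence $\log(1+\|B\theta\|_\infty)\le C\rho(\theta)$. Parts (i) and (iii) now follow from Theorem 1 and Lemma 5.

For (ii), consider for integers $n\ge1$ the probability densities

$$g(u)=\gamma_n\exp\{-2n(|u|^{1/n}-1)\},\qquad\gamma_n=\frac{(2n)^ne^{-2n}}{2\,n!}.$$

Here $\gamma_1=e^{-2}$ and $\gamma_{n+1}/\gamma_n=2e^{-2}(1+1/n)^n\in[e^{-2},2/e]$. Take the least $n$ with $\gamma_n\le1/b$. Then $\gamma_n\ge e^{-2}/b$ and $b\le e^{2n}$.

Since $n(y^{1/n}-1)\ge\log y$, we have $g(u)\le u^{-2}/b$. This gives the first condition in (5).

For the second, compare $x^0$ with the vector obtained by replacing $x^0_j$ by $\theta_j$. Minimality gives $|x^0_j-\theta_j|\le2^k/\delta_b$. Hence $U_0\le C_Mb^{2k}$, and so $U_0^{1/n}\le C_M'$. For $1\le|u|\le U_0$,

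$$n(|u|^{1/n}-1)\le|u|^{1/n}\log|u|\le C_M'\log|u| .$$

For $|u|\le1$ we have $g(u)\ge\gamma_n$. So (5) holds with $\kappa$ depending on $k$ and $M$. Apply Theorem 1 and Lemma 5. $\square$

**Proof of Corollary 1.** In all three cases $\|B\theta\|_\infty\le C$, so it suffices to bound $\rho$.

For (a), take $x=\theta$ and $b=\lceil N^{2k/(2k+1)}\rceil$, and use $\log(1+t)\le t$.

For (c), take $x=\theta$ and $b=\lceil N/K\rceil$. At most $kK$ entries of $B\theta$ are nonzero.

For (b), let $\psi$ be the cardinal B-spline of order $k$. We use the standard decomposition (DeVore and Popov, 1988), valid for $\beta<k$:

$$f(t)=\sum_{j\ge0}\sum_lc_{jl}\,\psi(2^jt-l),\qquad\Big(2^{-j}\sum_l|c_{jl}|^p\Big)^{1/p}\le C2^{-j\beta}.$$

The series converges uniformly because $\beta>1/p$. Put

$$r=N^{1/(2\beta+1)},\quad b=\lceil N/r\rceil,\quad i=j-\log_2r,\quad a_{jl}=c_{jl}(N2^{-j})^{1/2},\quad p'=\min(p,2).$$

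Then $\sum_l|a_{jl}|^{p'}\le Cr2^{-\epsilon i}$, where $\epsilon=p'\beta+p'/2-1>0$.

Form $x$ from the terms with $2^j\le N$ for which $i\le0$ or $|a_{jl}|>1$. A sampled B-spline of level $j$ has at most $C$ nonzero $k$th differences, each at most $C(2^j/N)^{k-1}$. The function $\log(1+|\cdot|)$ is subadditive, so each retained term adds at most

$$C\log\big(1+C|a_{jl}|2^{i(k-1/2)}\big)$$

to (1). By Jensen's inequality, a level with $i\le0$ costs at most $Cr2^i(1+|i|)$. A level with $i>0$ costs at most $Cr(1+i)2^{-\epsilon i}$. The total is $O(r)$.

The discarded terms of a level with $2^j\le N$ have squared norm at most $C\sum_la_{jl}^21\{|a_{jl}|\le1\}\le Cr2^{-\epsilon i}$. A level with $2^j>N$ has at most $kN$ terms that meet the sample points. By Hölder's inequality, its squared norm is at most $CN^{(1-2/p)_+}2^{-2j(\beta-1/p)}$. Summing the norms over levels gives $|x-\theta|^2\le C(r+N^{(1-2\beta)_+})\le Cr$. $\square$

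## D Proofs of Theorems 3 and 4

With $k=1$, taking $\ell=\lceil C_1/q(t)\rceil$ in Lemma 1 gives

$$\pi_G(|h|^2\le Nt^2)\le2e^{-cNq(t)}. \tag{8}$$

**Proof of Theorem 3.** Write $\rho=\rho(\theta)$. We show that, for $R\ge1$,

$$\pi_G(|h|^2\le R)\le Ce^{-cR}+Ce^{C_4R-\rho}. \tag{9}$$

Let $R\le N$ first. Put $b=\lfloor N/R\rfloor$, $\delta=b^{-1/2}$ and $m=N/b\in[R,2R]$. If $q(\delta)>1/(8b)$, then (8) gives (9).

Otherwise apply Lemma 2 to a grid of $K=\lceil m\rceil$ intervals. Outside prior probability $e^{-K}$, the step function $\tilde x$ has at most $8K$ pieces. Its jump at $j$ is at most $|u_j|+4\delta$. If also $|h|^2\le R$, then using $\tilde x$ in (1) gives

$$\rho\le CR+\Psi(x),\qquad\Psi(x)=\sum_j\log_+\frac{|u_j|}{2\delta}. \tag{10}$$

Unimodality gives $|u|g(u)\le2(|u|-\delta)g(u)\le q(\delta)\le\delta^2/8$ for $|u|>2\delta$, where $g$ is the density of $G$ away from zero. Hence

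$$\max(1,|u|/2\delta)\,G(du)\le G(du)+(\delta/16)\,du .$$

Expand the product of these measures. A term in which $n$ steps have Lebesgue measure divides the lattice into pieces of lengths $\ell_0,\dots,\ell_n$. The integral of $e^{-|h|^2/2}$ over those steps is at most $(2\pi)^{n/2}(N/\prod_i\ell_i)^{1/2}$.

The longest piece has length at least $N/(n+1)$, and it can occupy $n+1$ positions. The other lengths sum to at most $N=mb$, and $\sum_{\ell\ge1}\ell^{-1/2}e^{-\ell/b}\le\sqrt{\pi b}$. Therefore

$$\int e^{\Psi-|h|^2/2}\,d\pi_G\le e^m\sum_{n\ge0}(n+1)^{3/2}\Big(\frac{\pi\sqrt2}{16}\Big)^n\le Ce^m .$$

Together with (10), this proves (9).

If $R>N$, take $b=\delta=1$ and use $x$ itself in (1), so that (10) still holds. Now $|u|g(u)\le1/2$, and the same expansion bounds the integral by $\sqrt N(1+\sqrt{2\pi}/4)^N\le e^{CR}$. So (9) holds again.

Take $R=\rho/(2C_4)$; the theorem is trivial when $\rho$ is bounded. The first claim follows from $f_G(\theta)\le\pi_G(|h|^2\le R)+e^{-R/2}$.

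For the second claim, the part of $Z_G$ with $|h|^2\le R$ has expectation at most $Ce^{-c\rho}$. The rest is controlled by (3) for the family $\{G\}$, for which $\mathcal H=0$. $\square$

**Proof of Theorem 4.** Constants may depend on $\eta$. Put $r=N^{\eta/(1+\eta)}$. Write $u=\tau\xi$, where $\tau=\lambda^{-1/\eta}$ and $\xi$ has density proportional to $e^{-|\xi|^\eta}$. Write $\pi_\lambda$ for the prior.

*Upper bound.* Take $\lambda=r$, so that $\tau=r/N$. Consider a block of $\lfloor c/\tau\rfloor$ steps. By Kolmogorov's inequality and symmetry, with probability at least $1/4$ the walk stays within $\sqrt\tau/2$ of its starting value and its net displacement has a prescribed sign. Choose these signs toward the initial value on each side of the step. The walk then stays within $\sqrt\tau$ of that value, on both sides, with probability at least $e^{-Cr}$.

The middle step lies within $\sqrt\tau$ of one with probability at least $e^{-Cr}$. On these events $|h|^2\le9N\tau=9r$. Hence $D_G(\theta)\le Cr$. Theorem 1 and Lemma 5 give the upper bound, and (4) gives $Z_{\hat G}\ge e^{-C_5r}$ with probability tending to one.

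*Lower bound.* As in Castillo (2008), we show that a smaller ball has negligible prior mass. Let $0<\epsilon\le1/8$ and $p_\lambda=\pi_\lambda(|h|^2\le\epsilon r)$. There are three estimates, valid for large $N$.

First, let $\lambda\le\epsilon^{-\eta/4}r$, so that $\tau\ge\epsilon^{1/4}r/N$. Use (8) with $t^2=\epsilon r/N$, together with $q(t)\ge c\min(1,\tau^2/t^2)$. This gives $p_\lambda\le2e^{-cr/\sqrt\epsilon}$.

Second, let $\lambda>\epsilon^{-\eta/4}r$. Put $n=\lceil r\rceil$ and $y=1/(2\tau)\ge1$. If $|h|^2\le\epsilon r$, then one of the $n$ disjoint pairs $(i,i+n)$ that straddle the step has $x_{i+n}-x_i\ge1/2$. So $p_\lambda\le n\,\mathrm P(\xi_1+\dots+\xi_n\ge y)$.

Truncate the $\xi_j$ at $y$ and put $\mu=y^{\eta-1}/2\le1/2$. Since $\mu|\xi|\le|\xi|^\eta/2$ for $|\xi|\le y$, the truncated variables have moment generating function at most $e^{C\mu^2}$ at $\mu$. Also $\mathrm P(|\xi|>y)\le Ce^{-y^\eta/2}$. Hence

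$$p_\lambda\le e^{Cr-y^\eta/2}\le e^{Cr-\lambda/4}.$$

Third, let $\tau\ge N$. On the ball, each step lies within $\sqrt{2r}$ of the corresponding step of $\theta$. So $p_\lambda\le(C\sqrt r/\tau)^{N-1}$.

Now let $\lambda_i=(1+1/N)^i$ for $i\in\mathbb Z$. For $\lambda\in[\lambda_i,\lambda_{i+1}]$ we have $\pi_\lambda\le e^{1/\eta}\pi_{\lambda_i}$. Apply the third estimate for $\tau\ge N$, the second for $\lambda_i>\epsilon^{-\eta/4}r$, and the first to the $O(N\log N)$ remaining grid points. For small enough $\epsilon$ and large $N$,

$$\mathrm E\sup_\lambda\int_{|h|^2\le\epsilon r}L\,d\pi_\lambda\le e^{1/\eta}\sum_ip_{\lambda_i}\le e^{-(C_5+1)r}.$$

Divide by $Z_{\hat G}$. The posterior mass of $\{|h|^2\le\epsilon r\}$ tends to zero in probability, and $|x-\theta|\ge|h|$. $\square$
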